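# The Limits of Rapid Recovery in a Symmetric Overload Control with General Shared Service Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the overload control of Perry and Whitt for two large service pools, in the symmetric model with unit queue ratios. We ask how far its recovery properties extend when only the mean $1/\mu>1$ of the service time of a shared customer is known. Other service times and patience times remain exponential, with rates $1$ and $\theta$. Let $\rho\le1$ be the load after the overload ends. For any fixed positive activation threshold and any release threshold $\tau\in(0,1)$, both on fluid scale, we prove that recovery is guaranteed for all such distributions and all $\theta>0$ if and only if $\rho\le\mu$. When $\rho>\mu$ and $\theta$ is small, we construct a smooth distribution under which one surge starts an oscillation that lasts exponentially long in the number of agents. This happens however close $\mu$ is to $1$. At normal loading ($\rho=1$), the worst-case fraction of customers who abandon in the many-server limit tends to $(1-\mu)\min\{(1+\tau)/2,\,1/(1+\mu)\}$ as $\theta\downarrow0$. The cause is the one-way sharing rule. When it is removed, the symmetric system recovers for every such distribution, every $\rho\le1$ and every positive fluid-scale activation threshold.

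## 1. Introduction

### 1.1. An Overload Control and Its Two Safeguards

In this paper we study how two call centers that help each other during an unexpected overload return to normal operation afterwards. Agents tend to be slower with the other center's customers, so help that continues unnecessarily wastes capacity.

Perry and Whitt [7] proposed the *fixed-queue-ratio control with activation and release thresholds* (FQR-ART), which has two safeguards. An *activation threshold* prevents sharing until the queues are sufficiently out of balance. A *one-way sharing rule* prevents sharing in one direction until the number of customers being shared in the other direction has fallen to a *release threshold*.

All service times in [7] are exponential. That assumption is hardest to check for shared customers, because sharing is meant to be rare. One might hope that it does not matter, since the steady state of a many-server fluid queue depends on the service-time distribution only through its mean [12]. We ask what FQR-ART can guarantee from the mean alone.

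### 1.2. Congestion Collapse

Simulations and fluid computations in [7] show that FQR-ART can oscillate after an overload has ended, with the pools taking turns at serving each other's customers. The closest work to ours is the sequel [8]. It proves, for exponential service times and suitable parameters, that the symmetric fluid limit oscillates forever and has a periodic equilibrium. It also identifies the delay created by the release threshold as the mechanism.

Both papers associate this collapse with strongly inefficient sharing and poorly chosen parameters. The remedy in [7] is a larger activation threshold. In §2.1 of [7] it is also argued that removing the one-way rule would require a larger threshold still.

### 1.3. New Contribution: Sharp Limits When Only the Mean Is Known

We work with the symmetric model with unit ratios, and let shared service times have any distribution with mean $1/\mu>1$. Let $\rho\le1$ be the load after the overload and $\theta$ the abandonment rate. Thresholds are measured per agent. Our contribution has four parts.

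1. With the one-way rule, collapse can occur whenever $\rho>\mu$, for any fixed activation threshold, provided that $\theta$ is small. At normal loading, arbitrarily mild inefficiency suffices.
2. The critical load $\mu$ is exact. Above it, the smallest activation threshold that is safe for every distribution has order $1/\theta$ as $\theta\downarrow0$.
3. We find the exact limit of the worst-case abandonment rate as $\theta\downarrow0$. We do so for all release thresholds in $(0,1)$ at normal loading, and for release thresholds up to $(1-\mu)/(1+\mu)$ at other loads.
4. Without the one-way rule, every positive activation threshold gives recovery, for every distribution and every $\rho\le1$.

These are theorems about the stochastic system, with the number of agents tending to infinity before the time horizon does.

### 1.4. Other Related Literature

**Dependence on distributions.** Stability of a multiclass network can depend on distributions beyond their means [3]. Deterministic service can make a many-server queue nearly periodic [5], whereas the distributions in our example have smooth densities. They mix very short and very long calls, in the spirit of the $H_2^*$ distributions in [11].

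**Harmful sharing.** Queue-ratio control without thresholds can collapse in the X model [6], and natural load balancing can destabilize the equilibrium of large server pools [9].

**Methods.** We take from [8] the use of symmetry to reduce an oscillation to half-cycles. Induction over cycles with exponentially small failure probabilities is standard in instability proofs [1], as is the use of subsequential fluid limits in stability proofs [2]. The cancellation argument in §5 is a fluid analogue of coupling renewal processes [4].

### 1.5. Organization of the Paper

We define the model and state the results in §2. We construct the collapse in §3 and prove the matching guarantees in §4. We remove the one-way rule in §5 and draw conclusions in §6.

## 2. The X Model with General Shared Service Times

System $n$ has two customer classes and two pools of $n$ agents each. A class-$i$ customer served in pool $i$ is an *own call* and has an exponential service time with mean $1$. A customer served in the other pool is a *shared call*. Shared service times are i.i.d. with cdf $H$. We fix $\mu\in(0,1)$ and let $\mathcal H_\mu$ be the set of cdf's on $(0,\infty)$ with mean $1/\mu$. Each waiting customer abandons at rate $\theta>0$. Service is nonpreemptive and all primitives are independent.

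The system starts empty. Class $i$ arrives according to a Poisson process with rate $n\lambda_i(t)$, where
$$\lambda_i(t)\le\lambda<\infty\ \text{ for all } t,\qquad \lambda_1(t)=\lambda_2(t)=\rho\le1\ \text{ for } t\ge t_0 .$$
We call such a pair of rate functions an *incident*.

All processes below are divided by $n$, and we usually omit the index $n$. Let $q_i$ be the class-$i$ queue, $z_{i,j}$ the class-$i$ customers in service in pool $j$, and $I_j$ the idle agents in pool $j$. For $i\ne j$, let $S_{i,j}(t)$ count the class-$i$ calls started in pool $j$ by time $t$. Put $S\equiv S_{1,2}+S_{2,1}$ and $D\equiv q_1-q_2$.

### 2.1. The FQR-ART Control

Fix an activation threshold $k>0$ and a release threshold $\tau\in(0,1]$. Pool 2 is *open* if $D>k$ and $z_{2,1}\le\tau$. Pool 1 is open if $-D>k$ and $z_{1,2}\le\tau$. A pool that is not open is *closed*.

An available agent in an open pool takes a customer of the other class. An available agent in a closed pool takes a customer of its own class, if one is waiting. Arrivals first join their queue, events are processed one at a time, and after each event assignments are made one by one until none is possible. Thus $q_i>0$ implies $I_i=0$.

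This is the control of [7] with unit ratios. Setting $\tau=1$ removes the one-way rule.

### 2.2. Recovery and Loss

Let $N\equiv q_1+q_2+z_{1,2}+z_{2,1}$. We say that the system *recovers* if
$$\lim_{t\to\infty}\limsup_{n\to\infty}\frac1t\int_0^tE[N^n(s)]\,ds=0. \tag{1}$$
By Markov's inequality, (1) implies that the time needed after $t_0$ to reach $\{N^n\le\varepsilon\}$ is stochastically bounded in $n$, for each $\varepsilon>0$.

The *loss rate* is the scaled abandonment rate
$$\ell\equiv\limsup_{t\to\infty}\limsup_{n\to\infty}\frac\theta t\int_0^tE[q^n_1(s)+q^n_2(s)]\,ds .$$
Let $\ell^*(\theta)$ be its supremum over all $H\in\mathcal H_\mu$ and all incidents.

### 2.3. The Main Results

For $\rho>\mu$, let $\kappa_0\equiv\rho-\mu-\mu\log(\rho/\mu)$, which is positive.

**Theorem 1 (collapse).** *Let $\mu<\rho\le1$ and $0<\tau<1$. There is $\theta_0>0$ with the following property. If $\theta<\theta_0$ and $0<k\le\kappa_0/(2\theta)$, then there are an $H\in\mathcal H_\mu$ with a smooth, compactly supported density, an incident, and $c>0$ such that, for all large $n$,*
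$$P\big(N^n(t)\ge\tfrac12\ \text{ for all } t_0\le t\le e^{cn}\big)\ge1-e^{-cn}. \tag{2}$$

**Theorem 2 (guaranteed recovery).** *Let $\rho\le1$ and $\rho<\mu+\theta k$. For every $\tau\in(0,1]$, every $H\in\mathcal H_\mu$ and every incident,*
$$\sup_t\limsup_{n\to\infty}\int_0^tE[N^n(s)]\,ds<\infty .$$

Hence, for fixed $k>0$ and $\tau\in(0,1)$, the system recovers for all $\theta$, $H$ and incidents if and only if $\rho\le\mu$. For $\rho>\mu$ and small $\theta$, the infimum of the activation thresholds that are safe for all $H$ lies between $\kappa_0/(2\theta)$ and $(\rho-\mu)/\theta$.

**Theorem 3 (worst-case loss).** *Fix $\mu<\rho\le1$, $k>0$ and $0<\tau<1$. Let $\tau_*\equiv\min\{\tau,(1-\mu)/(1+\mu)\}$. If $\rho=1$ or $\tau=\tau_*$, then*
$$\lim_{\theta\downarrow0}\ell^*(\theta)=\rho-\mu+\big(\rho-1+(1-\mu)\tau_*\big)^+ . \tag{3}$$
*In the remaining cases the right side is a lower bound for the limit inferior.*

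The numerical examples in §7 of [7] use $\rho=1$, $\mu=0.8$ and $\tau=0.02$. For those three values, (3) amounts to $10.2\%$ of all arrivals, whatever the fixed value of $k$.

**Theorem 4 (no one-way rule).** *Let $\tau=1$. The system recovers for every $\rho\le1$, $k>0$, $\theta>0$, $H\in\mathcal H_\mu$ and every incident.*

## 3. Congestion Collapse with Mildly Inefficient Sharing

### 3.1. The Mechanism

We first describe the construction informally. Suppose that most shared calls are very short and the rest have length about $L$, where $L$ is large. An agent in an open pool quickly handles about $\mu L$ shared calls and then draws a long one. If the queue difference is large enough, almost every agent in the pool does so at almost the same time.

The pool is then occupied for time $L$, during which about $\rho L$ of its own customers arrive per agent. The one-way rule denies them help until the long calls end. If $\rho>\mu$, enough of them have accumulated to occupy the whole of the other pool in the same way.

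To attain the constant in (3), we let a fraction $\sigma$ of the long calls last almost $2L$. With $\sigma<\tau$, these calls use capacity without delaying the release.

### 3.2. The Construction

Fix $\alpha>0$ and $\sigma\in[0,\tau)$, and let $L\equiv\alpha/\theta$. Define
$$\gamma\equiv e^{-\alpha},\quad \phi\equiv\frac{1-\gamma}{\alpha},\quad \beta\equiv\mu(1+\sigma),\quad A\equiv\rho\phi-\beta,\quad B\equiv(\rho-1+\sigma)\phi,$$
$$d\equiv\min\Big\{A,\frac{A-B}{1+\gamma}\Big\},\qquad F(x,y)\equiv\big(\gamma y+A,\ (\gamma x+B)^+\big).$$
Here $x$ and $y$ will be the queues of the helped and helping classes just after a burst of sharing, in units of $L$.

The map $F$ contracts the maximum norm by the factor $\gamma$, so its orbit $(x_j,y_j)$ from $(x_0,y_0)=(d,0)$ is bounded. Also,
$$x_{j+1}-y_{j+1}=\min\{\gamma y_j+A,\ A-B-\gamma(x_j-y_j)\}.$$
If $d=A$, then $(d,0)$ is a fixed point. Otherwise $A-B-\gamma d=d<A$. In both cases
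$$x_j-y_j=d\quad\text{for all } j. \tag{4}$$

**Proposition 1.** *Suppose that $0<\kappa<d$ and $\tau<1$. For every sufficiently small $\eta>0$ there is $\theta_0>0$ such that the following holds when $\theta<\theta_0$ and $0<k\le\kappa L$. There are an $H\in\mathcal H_\mu$ with a smooth, compactly supported density and an incident for which (2) holds and*
$$\ell\ge2\rho-\beta-\min\{1-\sigma,\ \rho+d\}-O(\eta). \tag{5}$$

Throughout this section, constants in $O(\cdot)$ depend only on $\rho,\mu,\tau,\alpha,\sigma,\kappa$. We take $\eta$ small, so that in particular $\sigma+2\eta<\tau<1-2\eta$. Set
$$\varepsilon\equiv(1-\sigma)\eta/5,\qquad \delta\equiv\eta\varepsilon/12 .$$
We then take $\theta$ so small that $L>\max\{16/(\eta\varepsilon),\,1/\kappa,\,1/\mu\}$.

Let $H$ be a mixture of any three distributions with smooth densities and the following supports.

| Call | Support contained in | Weight |
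|---|---|---|
| short | $(0,\delta]$ | $1-p$ |
| long, type I | $[L,(1+\eta)L]$ | $p(1-\sigma)$ |
| long, type II | $[(2-3\eta)L,(2-2\eta)L]$ | $p\sigma$ |

Choose $p$ to make the mean $1/\mu$. Then
$$1/p=(\beta+O(\eta))L\quad\text{and}\quad 1/p\le3L. \tag{6}$$

Each pool draws its shared service times in order from its own i.i.d. list. A service time is revealed to the filtration when the call starts. For a stopping time $T$, let $G_T$ be the event that both of the following hold.

* Each scaled counting process of arrivals, abandonments or own-call completions, minus its compensator, oscillates by at most $\varepsilon$ on $[T,T+2L]$.
* For each list and each $m\le2n/p$, the numbers of long calls and of type-II calls among the next $m$ entries are within $\varepsilon n$ of $pm$ and $\sigma pm$, respectively.

Suppose that the queues at $T$ are $O(L)$. As long as the arrivals obey the first bound, all unscaled intensities are $O(n)$. The exponential martingale inequality and Hoeffding's inequality then give, for some $c'>0$ and all large $n$,
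$$P(G_T^c\mid\mathcal F_T)\le e^{-c'n}. \tag{7}$$

### 3.3. One Half-Cycle

At a release time we record the state after the service completion and before the assignments that it triggers. Let $\xi\equiv(d-\kappa)/4$.

**Lemma 1.** *Write $q_1(T)=(x+\beta)L$ and $q_2(T)=yL$. Let $r(s)$ be the scaled number of shared calls in pool 1 at time $T$ that are still in service at $T+sL$. Suppose that*

*(a) $(x,y)$ is within $\xi$ of some $(x_j,y_j)$ in the maximum norm;*

*(b) $z_{1,2}(T)\le\eta$ and $z_{2,1}(T)\le\tau$;*

*(c) $|r(s)-\sigma|\le2\eta$ for $2\eta\le s\le1-6\eta$, and $r(1)\le\eta$.*

*Let $T'\equiv\inf\{t\ge T+L:z_{1,2}(t)\le\tau\}$. On $G_T$, we have $T'\le T+(1+2\eta)L$, and (b) and (c) hold at $T'$ with the labels exchanged. Moreover, $N\ge1/2$ on $[T,T']$ and*
$$(x',y')\equiv\big(q_2(T')/L-\beta,\ q_1(T')/L\big)=F(x,y)+O(\eta). \tag{8}$$
*The scaled number of calls started in $[T,T']$ is at most*
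$$\big(\beta+\min\{1-\sigma,\ \rho+x-y'\}+O(\eta)\big)L. \tag{9}$$

**Proof.** Scaled own starts and own completions in a pool differ by at most $1$ over any interval. Hence, over any interval of length $O(\eta)L$ in $[T,T+2L]$, arrivals, abandonments and own starts change the queues by $O(\eta)L$. We use this repeatedly.

*Step 1: pool 2 fills with long calls.* Let $m$ be the unscaled number of shared calls started in pool 2 during $[T,T+L)$. No long call among them ends before $T+L$, so at most $n$ of them are long. On $G_T$ this gives $pm\le(1+\varepsilon)n$. By (4), (6) and (a),
$$D\ge(x-y-O(\eta))L>\kappa L\ge k\quad\text{on }[T,T+\eta L].$$
On this interval pool 1 is therefore closed, $z_{2,1}$ does not increase, and pool 2 is open. The agents of pool 2 neither idle nor start own calls.

During $[T+1,T+\eta L]$ these agents complete at most $n$ own calls. By the compensator bound, they spend total time at most $2n\le\eta\varepsilon Ln/8$ on own calls. They spend at most $\delta m\le\eta\varepsilon Ln/2$ on new short calls. The interval has length at least $3\eta L/4$, so at some time in it at most $\varepsilon n$ agents are doing either.

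By (b), at most $\eta n$ further agents hold shared calls from before $T$. Thus at least $(1-\eta-\varepsilon)n$ long calls start in $[T,T+\eta L]$. We call these *early*, and later ones *late*. If $m'$ is the number of shared starts in $[T,T+\eta L]$, then
$$(1-\eta-2\varepsilon)n\le pm'\le pm\le(1+\varepsilon)n. \tag{10}$$
In particular, $m/n$ and $m'/n$ both equal $(\beta+O(\eta))L$.

*Step 2: the queue difference reverses.* On $[T+\eta L,T+L)$ we have $z_{1,2}\ge1-2\eta>\tau$. So pool 1 stays closed until $T'$, and $z_{2,1}(T+sL)=r(s)$ until then. On the same interval $z_{2,2}\le2\eta$, so the scaled number of own starts in pool 2 is $O(\eta)L$.

Let $\hat q_i(s)\equiv q_i(T+sL)/L$. From (c), (10) and the compensator bounds, uniformly for $\eta\le s<1$,
$$\hat q_2(s)=y+\int_\eta^s(\rho-\alpha\hat q_2(v))\,dv+O(\eta),$$
$$\hat q_1(s)=x+\int_\eta^s(\rho-1+\sigma-\alpha\hat q_1(v))\,dv+\int_\eta^sI_1(T+vL)\,dv+O(\eta). \tag{11}$$
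The last integral is nondecreasing and increases only when $\hat q_1=0$. So (11) is a perturbed linear equation reflected at zero. Without the error term, its solution is the positive part of the unreflected solution.

The one-dimensional reflection map is Lipschitz in the uniform norm [10, §13.5]. Gronwall's inequality therefore gives, for $1-\eta\le s<1$,
$$\hat q_2(s)=\gamma y+\rho\phi+O(\eta),\qquad \hat q_1(s)=(\gamma x+B)^++O(\eta). \tag{12}$$
Since $F(x,y)$ is within $\xi$ of $(x_{j+1},y_{j+1})$, we have $\hat q_2-\hat q_1\ge\beta+d-2\xi-O(\eta)>\beta$ there.

While both pools are closed, the queues change by only $O(\eta)L$ in time $2\eta L$. Hence pool 2 is closed, and (12) holds, from $T+(1-\eta)L$ until $\min\{T',T+(1+2\eta)L\}$.

*Step 3: the release.* Consider the shared calls started in pool 2 before $T+L$. The early type-I calls end by $T+(1+2\eta)L$. The early type-II calls end in $[T+(2-3\eta)L,\,T+(2-\eta)L]$, and by (10) their scaled number lies in $[\sigma-\eta-3\varepsilon,\ \sigma+2\varepsilon]$. All other calls in service just before $T+L$ have scaled number at most $\eta+\varepsilon$.

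The scaled number of these shared calls still in service is therefore within $2\eta$ of $\sigma$ throughout $[T+(1+2\eta)L,\,T+(2-3\eta)L)$. Since $\sigma+2\eta<\tau$, we get $T'\le T+(1+2\eta)L$. This gives (8) and the first part of (c) at $T'$.

Every shared call is shorter than $2L$, and late type-I calls start by $T+(1-\eta)L$. So only late type-II calls can remain after $T+2L$. By (10), their number is at most
$$\sigma p(m-m')+2\varepsilon n\le(\sigma\eta+5\varepsilon)n=\eta n .$$
This is the second part of (c). Condition (b) holds at $T'$ because $z_{2,1}(T')\le r(1)\le\eta$ and $z_{1,2}(T')\le\tau$.

For the bound on $N$, note that $q_1\ge\kappa L\ge1$ on $[T,T+\eta L]$, that $z_{1,2}\ge1/2$ on $[T+\eta L,T+L)$, and that $q_2\ge\beta L\ge1$ on $[T+L,T']$.

Finally, the scaled number of starts in pool 2 is $(\beta+O(\eta))L$. In pool 1 it is at most $(1-\sigma+O(\eta))L$ by (c). By conservation of class-1 customers, it is also at most $(\rho+x-y'+O(\eta))L$. This proves (9). ∎

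### 3.4. Starting and Sustaining the Oscillation

**Proof of Proposition 1.** Let $t_0\equiv\min\{1,k/2\}$ and $x\equiv d+\sigma\phi/\gamma$. Keep $\lambda_2\equiv\rho$, and let $\lambda_1\equiv(x+\beta)L/t_0$ on $[0,t_0)$. Add to $G_0$ the requirement that fewer than $kn$ class-2 customers arrive by $t_0$. The resulting event still satisfies a bound of the form (7), and on it pool 1 is closed during $[0,t_0]$.

The proof of Lemma 1 applies with $T=0$ and $y=0$, with two changes. In Step 1, the lower bound on $D$ holds on $[t_0,\eta L]$, which suffices because $t_0\le1$. In Step 2 we have $r\equiv0$, so $\sigma$ is absent from (11). Since $\gamma x+(\rho-1)\phi=\gamma d+B$, the first release time satisfies (b), (c) and $(x',y')=F(d,0)+O(\eta)$. Also $N\ge1/2$ from $t_0$ until that time.

Now apply Lemma 1 at successive release times, exchanging the labels each time. By (8) and contraction, the distance from $(x_j,y_j)$ stays below $O(\eta)/(1-\gamma)$. This is less than $\xi$ for small $\eta$, so (a) persists. Each half-cycle lasts at least $L$. A union bound using (7) over $e^{c'n/2}$ half-cycles proves (2).

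The first $J$ half-cycles take time $(1+O(\eta))JL$. The sum of $x-y'$ over them is $J(d+O(\eta))+O(1)$, by (4). We subtract the starts (9) and the final queues from the arrivals. The scaled number of abandonments is then at least
$$JL\big(2\rho-\beta-\min\{1-\sigma,\rho+d\}-O(\eta)\big)-O(L),$$
with probability tending to $1$ as $n\to\infty$. Letting $J\to\infty$ gives (5). ∎

**Proof of Theorem 1.** Take $\sigma=0$ and $\alpha=\log(\rho/\mu)$. Then $\alpha A=\kappa_0$ and $B\le0$, so $d>A/2$. Apply Proposition 1 with $\kappa=A/2$, for which $\kappa L=\kappa_0/(2\theta)$. ∎

**Proof of the lower bound in Theorem 3.** For fixed $k$, the condition $k\le\kappa L$ holds when $\theta$ is small.

First take $\sigma=0$, and choose $\alpha$ so that $A=\rho\phi-\mu$ is positive and arbitrarily small. Then $0<d\le A$, and (5) gives $\liminf_{\theta\downarrow0}\ell^*(\theta)\ge\rho-\mu$.

Next suppose that $\rho-1+(1-\mu)\tau_*>0$. For $\sigma<\tau_*$ close to $\tau_*$, we have $\rho>1-\sigma>\beta$. Since $\phi\to1$ as $\alpha\downarrow0$, we have $d>0$ for small $\alpha$. Now (5) gives the lower bound $2\rho-\mu(1+\sigma)-(1-\sigma)$, which tends to the right side of (3) as $\sigma\uparrow\tau_*$. ∎

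**Remark 3.1.** The control in [8] has an exception that lets an agent whose own queue is empty ignore the release threshold. When $\rho=1$, equation (11) keeps the queue of the blocked pool positive, so the exception is never used on the paths constructed above. At normal loading, Proposition 1 therefore also holds for that variant.

## 4. Guarantees That Hold for Every Distribution

### 4.1. The Drift of the Longer Queue

Each shared start removes one customer from the longer queue and commits $1/\mu$ units of agent time on average. We compare these two effects. Let
$$M\equiv q_1\vee q_2,\quad z^\vee\equiv z_{1,2}\vee z_{2,1},\quad z^\wedge\equiv z_{1,2}\wedge z_{2,1},\quad g(z)\equiv(\rho-1+z)^+ .$$
Note that $g(z)\le\rho z$ on $[0,1]$. Since $z_{i,j}$ increases only when $z_{j,i}\le\tau$, we always have $z^\wedge\le\tau$.

Comparison with an infinite-server queue gives $E[q_i(t)]\le\lambda/\theta$. A shared service time is independent of the time at which it starts, so
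$$\mu E\int_0^t(z^\vee+z^\wedge)\,ds\le E[S(t)]\le2\lambda t. \tag{13}$$
Integrands against $dS$ below are evaluated just before each assignment.

**Lemma 2.** *Let $h:[0,\infty)\to[0,1]$ be Lipschitz. For fixed $t$, as $n\to\infty$,*
$$E\int_0^th(M)\,dS\le\lambda t_0+E\int_0^th(M)\big[g(z^\vee)-\theta M\big]\,ds+o(1).$$

**Proof.** We smooth the maximum. Let
$$M_n\equiv n^{-1/2}\log\big(e^{n^{1/4}}+e^{\sqrt n\,q_1}+e^{\sqrt n\,q_2}\big),\qquad V\equiv\int_0^{M_n}h(y)\,dy,$$
and let $\pi_i\equiv\partial M_n/\partial q_i$. Then $\pi_i\ge0$ and $\pi_1+\pi_2\le1$. Uniformly in the state, $M_n=M+o(1)$ and $\pi_1q_1+\pi_2q_2\ge M-o(1)$.

The gradient of $V$ has Lipschitz constant $O(\sqrt n)$. Hence a step of $\pm1/n$ in $q_i$ changes $V$ by $(\pm h(M)\pi_i+o(1))/n$, uniformly in the state.

If $q_i=0$ or pool $i$ is open, then $\pi_i=o(1)$. Otherwise pool $i$ is full and closed. Its own calls then end at rate at least $n(1-z^\vee)$, and each such completion is followed by an own start. The arrivals and these own starts together contribute drift at most
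$$h(M)\sum_i\pi_i\big(\lambda_i(s)-1+z^\vee\big)+o(1)\le h(M)g(z^\vee)+\lambda1_{\{s<t_0\}}+o(1).$$
All other own starts can only decrease $V$. Abandonments contribute drift at most $-\theta h(M)M+o(1)(1+M)$.

A shared start from queue $i$ requires $q_i>q_j+k$. Then $\pi_i=1-o(1)$, and $V$ decreases by $(h(M)+o(1))/n$. We take expectations and use $V\ge0$, $V(0)=o(1)$, and the bounds on $E[q_i]$ and $E[S(t)]$. ∎

### 4.2. Recovery Below the Critical Load

**Proof of Theorem 2.** Choose $k'\in(0,k)$, $a\in(0,1)$ and $\nu\in(0,\mu)$ such that $\rho-(1-a)\theta k'\le\nu$. Let $h$ equal $\nu$ on $[0,k']$, equal $1$ on $[k,\infty)$, and be linear in between. For $z\in[0,1]$,
$$h(M)(\rho z-\theta M)\le\nu z-\nu a\theta M .$$
This is immediate for $M\le k'$. For $M\ge k'$ it follows from $\rho z-\theta M\le\nu z-a\theta M$ and $\nu\le h\le1$.

At every shared start $M>k$, so $h(M)=1$. Lemma 2 and (13) give
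$$\limsup_{n\to\infty}E\int_0^t\big[(\mu-\nu)(z_{1,2}+z_{2,1})+\nu a\theta M\big]\,ds\le\lambda t_0$$
for every $t$. The integrand is at least a positive constant times $N$. ∎

### 4.3. The Largest Possible Loss

**Proof of the upper bound in Theorem 3.** Let $f(z)\equiv g(z)-\mu z$. This function is convex, with $f(0)=0$ and $f(1)=\rho-\mu>0$. Hence
$$f(z^\vee)\le\rho-\mu,\qquad f(z^\wedge)\le f(\tau)^+=\big(\rho-1+(1-\mu)\tau\big)^+. \tag{14}$$

Let $\psi(y)\equiv\min\{1,\sqrt\theta\,(y-1)^+\}$ and $Y_i\equiv q_i+z_{i,i}$. Own starts do not change $Y_i$. If $\psi(Y_i)>0$, then $q_i>0$, and so $z_{i,i}=1-z_{j,i}$, where $j\ne i$. Computing the expected change of $\int_0^{Y_i}\psi(y)\,dy$ gives
$$E\int_0^t\psi(Y_i)\,dS_{i,j}\le\lambda t_0+E\int_0^t\psi(Y_i)\big[g(z_{j,i})-\theta q_i\big]\,ds+o(1). \tag{15}$$

At a shared start of class $i$ we have $Y_i\ge q_i=M$, so $\psi(Y_i)\ge\psi(M)$. At all times,
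$$\psi(Y_i)\le\psi(M)+\sqrt\theta,\qquad \theta\psi(Y_i)q_i\ge\theta q_i-\theta-\sqrt\theta .$$
Add (15) for $i=1,2$ to Lemma 2 with $h=1-\psi$. The left side is at least $E[S(t)]$, so (13) yields
$$\theta E\int_0^t(q_1+q_2)\,ds\le3\lambda t_0+E\int_0^t\big[f(z^\vee)+f(z^\wedge)\big]\,ds+(4\sqrt\theta+2\theta)t+o(1). \tag{16}$$
With (14), this proves the upper bound when $\tau=\tau_*$.

Now let $\rho=1$, so that $f(z)=(1-\mu)z$. Put $\bar z\equiv t^{-1}E\int_0^tz^\wedge\,ds\in[0,\tau]$. We omit terms that vanish as $n\to\infty$, $t\to\infty$ and $\theta\downarrow0$, in that order. Inequality (16) bounds the average loss by $(1-\mu)(1+\bar z)$. Lemma 2 with $h\equiv1$, together with (13) and $q_1+q_2\le2M$, bounds it by $2(1-\mu)-2\mu\bar z$.

The first bound increases in $\bar z$ and the second decreases. They agree at $\bar z=(1-\mu)/(1+\mu)$. Their minimum is therefore at most $(1-\mu)(1+\tau_*)$, as required. ∎

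## 5. Recovery Without the One-Way Sharing Rule

Throughout this section $\tau=1$. We show that the difference between the pools behaves like a signed mass that is moved around but never created. Its positive and negative parts must eventually cancel.

### 5.1. Fluid Limits

Let $C_{i,j}$ count the completions of the shared calls counted by $S_{i,j}$, and let $H^c\equiv1-H$.

**Lemma 3.** *Every subsequence of the scaled systems has a further subsequence that converges in distribution, uniformly on bounded intervals. Almost every limit path is locally Lipschitz and has the following properties, as well as their mirror images.*

*(i) Class-1 arrivals, abandonments and own completions have rates $\lambda_1$, $\theta q_1$ and $z_{1,1}$. In particular, $q_1\le\lambda/\theta$.*

*(ii) $z_{1,2}(t)=\int_0^tH^c(t-s)\,dS_{1,2}(s)$.*

*(iii) $q_1>0$ implies $I_1=0$. The function $S_{1,2}$ increases only when $D\ge k$. No class-2 calls start while $D>k$.*

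**Proof.** Regard the scaled counting processes as random measures on $[0,\infty)$. Each cumulative count is bounded by the total arrivals, so they are tight in the vague topology. Take a convergent subsequence.

The compensated arrival, abandonment and own-completion processes vanish in the limit. These three kinds of counts therefore have locally Lipschitz limits.

For continuous $\varphi$ with compact support, the difference
$$\int\varphi\,dC^n_{i,j}-\iint\varphi(s+v)\,dH(v)\,dS^n_{i,j}(s)$$
is $1/n$ times a sum of bounded martingale differences, with $O(n)$ nonzero terms in expectation. Its variance is $O(1/n)$. So $dC_{i,j}=dS_{i,j}*dH$ in the limit.

When $\tau=1$, a pool with idle agents has an empty queue of its own, and the other queue is at most $k$. Consequently, each arrival or completion triggers at most one start, and an abandonment triggers none. In the limit,
$$dS\le(2\lambda+2)\,dt+dS*dH .$$
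Iterating this inequality shows that $dS$ has a locally bounded density, because the renewal function of $H$ is finite. The same then holds for the shared completions and the own starts.

Monotone functions with a continuous limit converge locally uniformly. This identifies the compensators in (i) and gives (ii). The routing rules pass to the limit and give (iii). ∎

### 5.2. Cancellation Between the Pools

**Proof of Theorem 4.** Fix a limit path. All statements about derivatives hold almost everywhere.

*Step 1: a conservation law.* After $t_0$, property (iii) gives $\dot D\le-\theta k$ when $D>k$, and symmetrically when $D<-k$. Hence
$$|D(t)|\le k\quad\text{for } t\ge t_1\equiv t_0+\lambda/(\theta^2k). \tag{17}$$
We now consider only $t\ge t_1$. Define
$$u\equiv\dot S_{1,2}-\dot S_{2,1},\quad c\equiv\dot C_{1,2}-\dot C_{2,1},\quad x\equiv z_{1,2}-z_{2,1},\quad \Delta\equiv D+I_2-I_1 .$$
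Since $k>0$, we have $\dot S_{1,2}=u^+$ and $\dot S_{2,1}=u^-$. Flow conservation and the identity $z_{2,2}-z_{1,1}=-x-(\Delta-D)$ give
$$\dot x=u-c,\qquad \dot\Delta=c-2u-x-(\Delta-D)-\theta D. \tag{18}$$

Let $w\equiv(\Delta-k)^+-(-\Delta-k)^+$ be the signed excess of $\Delta$ over $[-k,k]$. Put
$$v\equiv-x-w,\qquad b\equiv\dot v+v .$$
Then $|w|\le1$, $|v|\le2$, and
$$\dot w+u+b=c+v. \tag{19}$$

*Step 2: the signs agree.* On $\{|\Delta|<k\}$ we have $\dot w=0$. We also have $u=0$ there, because $D\ge k$ would imply $I_1=0$ and $\Delta\ge k$, and symmetrically for $D\le-k$.

On $\{\Delta\ge k\}$ we have $D\ge0$, because $D<0$ would imply $I_2=0$ and $\Delta<0$. So $u\ge0$ there. On this set $w=\Delta-k$ and $\dot w=\dot\Delta$. Equations (17)–(19) give
$$b=u+(k-D)+\theta D\ge u+k_0,\qquad k_0\equiv k\min\{1,\theta\}.$$
The set $\{\Delta\le-k\}$ is symmetric. We conclude that
$$u^\pm\le b^\pm,\qquad b^\pm\ge k_0\ \text{ on }\{\pm w>0\}, \tag{20}$$
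and, from (19), that
$$\frac{d}{dt}|w|+|u|+|b|\le|c|+|v|. \tag{21}$$

*Step 3: the total cancellation is finite.* Define $P_\pm\ge0$ by $\dot P_\pm=b^\pm-P_\pm$ and $P_\pm(t_1)=v(t_1)^\pm$. Then $v=P_+-P_-$, so
$$|v|=P_++P_--2(P_+\wedge P_-).$$
At most $2$ units of shared fluid are in service at $t_1$, and $P_+(t_1)+P_-(t_1)\le2$. Therefore
$$\int_{t_1}^t|c|\,ds\le2+\int_{t_1}^t|u|\,ds,\qquad \int_{t_1}^t(P_++P_-)\,ds\le2+\int_{t_1}^t|b|\,ds .$$
Integrating (21) now gives
$$\int_{t_1}^\infty(P_+\wedge P_-)\,ds\le5/2. \tag{22}$$

*Step 4: sharing vanishes on average.* The identity $x+v+w=0$ reads
$$z_{1,2}+P_++w^+=z_{2,1}+P_-+w^- . \tag{23}$$
In a unit interval, $S_{1,2}$ grows by at most $\lambda+\lambda/\theta$. For an integer $K\ge1$, let
$$\delta_K\equiv(\lambda+\lambda/\theta)\sum_{j\ge K}H^c(j).$$
Since $H$ has a finite mean, $\delta_K\to0$ as $K\to\infty$. By (ii) and (20), for $t\ge t_1+K$,
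$$z_{1,2}(t)\le\int_{t-K}^tb^+\,ds+\delta_K\le e^KP_+(t)+\delta_K .$$

Fix $\zeta\in(0,k_0/2)$. If $P_+(t)<\zeta$ and $w(t)\le0$, then (23) bounds both $z_{1,2}(t)$ and $z_{2,1}(t)$ by $(e^K+1)\zeta+\delta_K$. The same bound holds if $P_-(t)<\zeta$ and $w(t)\ge0$. Every other time belongs to one of the sets
$$\{P_+\wedge P_-\ge\zeta\},\qquad\{P_+<\zeta,\ w>0\},\qquad\{P_-<\zeta,\ w<0\}.$$

By (22), the first set has measure at most $5/(2\zeta)$. By (20), the function $P_+\wedge\zeta$ has derivative at least $k_0/2$ on the second set. Its derivative is at least $-\zeta$ elsewhere, and its values lie in $[0,\zeta]$. So the second set has measure at most $2\zeta(1+t)/k_0$ in $[t_1,t]$. The third set is symmetric. Altogether,
$$\frac1t\int_0^tz^\vee\,ds\le(e^K+1)\zeta+\delta_K+\frac{4\zeta(1+t)}{k_0t}+\frac{t_1+K+5/(2\zeta)}{t}. \tag{24}$$

The right side is the same for every limit path. By Lemma 3 and bounded convergence, it also bounds $\limsup_nt^{-1}E\int_0^tz^{\vee,n}\,ds$. It tends to zero when we let $t\to\infty$, then $\zeta\downarrow0$, then $K\to\infty$.

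Finally, Lemma 2 with $h\equiv1$ gives
$$\theta E\int_0^tM\,ds\le\lambda t_0+E\int_0^tz^\vee\,ds+o(1).$$
Since $N\le2M+2z^\vee$, this proves (1). ∎

**Remark 5.1.** The sign of $b$ in Step 2 depends on (17). The one-way rule lets $|D|$ exceed $k$, and in §3 it reaches order $1/\theta$ in every half-cycle.

## 6. Conclusions

We determined the loads at which FQR-ART can guarantee recovery in the symmetric X model with unit ratios, when only the mean shared service time is known. With the one-way rule and fixed thresholds, a guarantee for all abandonment rates holds exactly up to load $\mu$. Without the rule it holds up to load $1$.

Raising the activation threshold also restores the guarantee, but the threshold must then have order $1/\theta$. An isolated pool with arrival rate $1+a$ has stationary fluid queue $a/\theta$. So, when $\rho>\mu$ and $\theta$ is small, a threshold that is safe for every distribution leaves overloads with $a\le\kappa_0/2$ undetected in the fluid model. For $\rho=1$ and $\mu=0.5$, these are overloads of up to about $7.7\%$.

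Several questions remain. First, the distributions in §3 are highly variable, and most of their calls are shorter than an own call. We do not know the critical load when shared service times must be stochastically larger than own service times. Second, Theorem 3 gives only a lower bound when $\rho<1$ and $\tau>(1-\mu)/(1+\mu)$. Third, Theorem 1 concerns exponentially long transients and does not describe the stationary distribution for fixed $n$. Finally, Theorem 4 uses symmetry and does not measure the temporary cost of two-way sharing when an overload changes direction. It remains to weigh that cost against the risk of collapse in asymmetric systems.
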